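\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vr}{\mathbf{v}_r}
\newcommand{\vc}{\mathbf{v}_c}
\newcommand{\w}{\mathbf{w}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{USBL/DVL Navigation without Rate Gyros in the presence of Unknown Constant Ocean Currents}
\author{Claude}
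\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what remains observable when the rate gyros are removed from a navigation system based on an Ultra-Short Baseline (USBL) array, one fixed transponder, and a water-relative Doppler Velocity Log (DVL). The motion is smooth and three-dimensional, the current is constant, and no attitude reference or vehicle model is available. The current speed is shown to be observable if and only if the line of sight, the ground velocity, and the current are coplanar at some instant when the vehicle crosses the line of sight at least as fast as the water does, and at some instant when it crosses at most as fast. Under a mild nondegeneracy condition, the readings then determine the entire path and attitude history, up to a constant rotation and one mirror twin. For a level full turn at constant speed through the water, above or below the transponder in a nonzero horizontal current, the criterion holds exactly when that speed is at most twice the current speed. A filter that encloses the current speed under bounded noise is also derived. For observable motions in an open and dense class, its error is of the order of the square root of the noise bound, and this order is optimal.
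\end{abstract}

\section{Introduction}
\label{sec:intro}

An underwater navigation system is only as dependable as the sensors it cannot do without, so it is useful to know which quantities survive the loss of each sensor. This paper answers that question for the rate gyros in the system of Morgado, Batista, Oliveira, and Silvestre \cite{Morgado}.

In the scenario of \cite{Morgado}, a vehicle moves in a constant unknown current near a fixed transponder. An Ultra-Short Baseline (USBL) array locates the transponder in the vehicle frame, a Doppler Velocity Log (DVL) measures the velocity relative to the water, and rate gyros supply the angular velocity. With four non-coplanar receivers the current is observable along every trajectory, and a state augmentation leads to a linear time-varying (LTV) system with a globally asymptotically stable Kalman filter. Suppose now that the gyros are absent, or cannot be trusted at all. The angular velocity then consists of three unknown functions of time, and a change in the bearing of the transponder may be due to rotation or to drift. Can the current, and the motion itself, still be found?

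The available global solutions take the attitude or the angular velocity as known. This is the case for the single-range filters of \cite{Batista} and \cite{Indiveri}, and for the Riccati observers of \cite{HamelSamson}, which allow any number of beacons. The same kinematic equations arise in velocity-aided attitude estimation \cite{Martin}, where gyros are again used and the current is replaced by gravity, whose magnitude is known. Gyros can be avoided with the help of the rigid-body dynamics \cite{Magnis}, which requires the inertia and the torques. The rank condition of \cite{HermannKrener} has been extended to systems with unknown inputs in \cite{Martinelli}. That theory concerns local observability for a suitable choice of the known inputs, and it does not single out the trajectories along which the state is globally determined. The question above does not appear to have been studied.

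The main contribution is a necessary and sufficient condition for the current speed to be observable without gyros, valid for every smooth motion that avoids the transponder. The speeds compatible with the readings form an explicit interval, which collapses to a point exactly when two geometric events occur. These events may be arbitrarily far apart in time. When both occur and the motion is nondegenerate, the current serves as an attitude reference, and the whole motion is determined up to a constant rotation and a mirror twin. For a level turn at constant speed in a horizontal current, at a depth other than that of the transponder, the threshold is a speed through the water of twice the current speed. For observable motions in an open and dense class, an explicit filter recovers the current speed with error $O(\sqrt{\eps})$ under noise bounded by $\eps$, and the path, up to isometry, with error $O(\sqrt{\eps}\log(1/\eps))$. The first of these orders is optimal. It follows that, along motions of this class, no state augmentation whose coefficients are Lipschitz in the readings can produce an observable LTV system for the current.

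The analysis starts from the fact that the two inner products added to the state in \cite{Morgado,Batista} are unaffected by rotations. They are completed here to a full Gram matrix. Proving uniqueness through singular positive semidefinite matrices is an idea from rigidity theory and network localization \cite{Connelly,SoYe}. The recovery of attitude from two vectors is classical \cite{Black}, as are modulating functions \cite{Shinbrot}, set-membership filtering \cite{Schweppe}, and two-point lower bounds \cite{MicchelliRivlin}.

Section \ref{sec:framework} states the problem. Section \ref{sec:design} contains the observability analysis, the filter, and the limits on its accuracy. The results are applied to survey manoeuvres in Section \ref{sec:examples}, and Section \ref{sec:conclusions} closes the paper.

\section{Problem framework}
\label{sec:framework}

Let $\{I\}$ be an inertial frame with origin at the transponder, and let $\{B\}$ be the vehicle frame. Denote by $\p(t)\in\mathbb{R}^3$ the position of the vehicle and by $\w\in\mathbb{R}^3$ the constant current, both in $\{I\}$, and by $\R(t)\in SO(3)$ the rotation from $\{B\}$ to $\{I\}$. The angular velocity $\om(t)$ is defined by $\dot{\R}=\R\mathcal{S}(\om)$, where $\mathcal{S}(\om)\mathbf{x}=\om\times\mathbf{x}$. In $\{B\}$, the transponder position, the ground velocity, the current, and the DVL reading are
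\begin{equation}
\rr=-\R^T\p,\qquad \vv=\R^T\dot{\p},\qquad \vc=\R^T\w,\qquad \vr=\vv-\vc .
\label{eq:body}
\end{equation}
With receivers at $\mathbf{b}_1,\ldots,\mathbf{b}_{n_r}$ in $\{B\}$, this gives the system of \cite{Morgado},
\begin{equation}
\left\{\begin{aligned}
\dot{\rr}&=-\om\times\rr-\vc-\vr,\\
\dot{\vv}_c&=-\om\times\vc,\\
\rho_i&=\|\mathbf{b}_i-\rr\|,\quad i=1,\ldots,n_r .
\end{aligned}\right.
\label{eq:system}
\end{equation}
Here only the ranges $\rho_i$ and the velocity $\vr$ are measured, on an interval $\I=[t_0,t_f]$ with $t_0<t_f$. Two assumptions are in force throughout.

\begin{assum}
\label{as:array}
The receivers do not all lie in one plane.
\end{assum}

\begin{assum}
\label{as:motion}
The functions $\p$ and $\R$ are of class $C^\infty$ on $\I$, and $\rho:=\|\rr\|$ does not vanish.
\end{assum}

Since $\rho_i^2-\rho_j^2=\|\mathbf{b}_i\|^2-\|\mathbf{b}_j\|^2-2(\mathbf{b}_i-\mathbf{b}_j)^T\rr$, Assumption \ref{as:array} makes $\rr$ an affine function of the squared ranges. The measurements are therefore equivalent to the pair $(\rr,\vr)$, which will be called the \emph{readings}.

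A \emph{motion} is a triple $(\p,\R,\w)$ that satisfies Assumption \ref{as:motion}. Nothing else is known about it. In particular, there is no vertical reference, no dynamic model, and no prior bound on $\om$ or its derivatives. Two motions are \emph{indistinguishable} if they have the same readings on $\I$. For constant $\Q\in SO(3)$, the \emph{rotated copy} $(\Q\p,\Q\R,\Q\w)$ is indistinguishable from $(\p,\R,\w)$, and it would remain so even with gyros. The only feature of $\w$ that can be recovered is thus
\[
c:=\|\w\|^2 .
\]
Given a motion, let $\C$ be the set of squared current speeds of all motions indistinguishable from it. The current speed is \emph{observable} if $\C=\{c\}$.

The problem is to decide when this happens, to find what else the readings then determine, and to estimate it from noisy measurements.

\section{Filter design}
\label{sec:design}

The unknown rotation is eliminated in Section \ref{sec:transformation}, and Section \ref{sec:realization} shows how a motion is rebuilt from what is left. Observability is characterized in Section \ref{sec:observability}. The filter is presented in Section \ref{sec:filter}, and the order of its error in the current speed is shown to be optimal in Section \ref{sec:limits}.

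\subsection{Output transformation}
\label{sec:transformation}

From any smooth pair $(\rr,\vr)$, form the scalar signals
\begin{equation}
y_1=\tfrac12\|\rr\|^2,\qquad y_2=\rr^T\vr,\qquad y_3=\|\vr\|^2,\qquad
a_1=-\dot y_1-y_2,\qquad a_2=\ddot y_1+\dot y_2 ,
\label{eq:signals}
\end{equation}
and, for $\gamma\in\mathbb{R}$, the matrix
\begin{equation}
\G(t,\gamma):=\begin{bmatrix}
2y_1&-\dot y_1&a_1\\
-\dot y_1&y_3+2a_2-\gamma&a_2\\
a_1&a_2&\gamma
\end{bmatrix}.
\label{eq:G}
\end{equation}
Along a motion, $\dot y_1=\p^T\dot\p=-\rr^T\vv$, so that $a_1=\rr^T\vc=-\p^T\w$. It follows that $a_2=-\dot a_1=\vv^T\vc$ and $y_3=\|\vv\|^2-2a_2+c$. Hence
\begin{equation}
\G(t,c)=\J^T(t)\J(t),\qquad
\J:=\begin{bmatrix}-\p&\dot\p&\w\end{bmatrix}=\R\begin{bmatrix}\rr&\vv&\vc\end{bmatrix}.
\label{eq:gram}
\end{equation}
In words, the readings reveal every inner product of $\rr$, $\vv$, and $\vc$, except for the way in which the sum $\|\vv\|^2+\|\vc\|^2$ is split between its two terms.

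Define
\begin{equation}
\Delta:=\det\begin{bmatrix}\rr&\vv&\vc\end{bmatrix}=(\rr\times\vr)^T\vc,\qquad
\sigma:=\|\rr\times\vv\|^2-\|\rr\times\vc\|^2 .
\label{eq:Dsigma}
\end{equation}
Both depend only on $\p$ and $\w$. A time $t\in\I$ with $\Delta(t)=0$ is a \emph{coplanar instant}. It is \emph{fast} if $\sigma(t)\ge0$ and \emph{slow} if $\sigma(t)\le0$. Thus, at a fast instant, the speed of the vehicle across the line of sight is at least that of the water.

\begin{lemma}
\label{lem:det}
Along any motion and for all $\eta\in\mathbb{R}$,
\begin{equation}
\det\G(t,c+\eta)=\Delta^2(t)+\sigma(t)\,\eta-\rho^2(t)\,\eta^2 .
\label{eq:det}
\end{equation}
The matrix $\G(t,c+\eta)$ is positive semidefinite if and only if \eqref{eq:det} is nonnegative, and positive definite if and only if \eqref{eq:det} is positive.
\end{lemma}

\begin{proof}
Let $\Pi=\mathbf{I}-\rr\rr^T/\rho^2$. By \eqref{eq:G} and \eqref{eq:gram}, the Schur complement of the first diagonal entry $\rho^2>0$ in $\G(t,c+\eta)$ is
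\[
\begin{bmatrix}\|\Pi\vv\|^2-\eta&\vv^T\Pi\vc\\ \vv^T\Pi\vc&\|\Pi\vc\|^2+\eta\end{bmatrix}.
\]
Multiplying its determinant by $\rho^2$ gives \eqref{eq:det}, because $\rho\|\Pi\mathbf{x}\|=\|\rr\times\mathbf{x}\|$ and $\det\G(t,c)=\Delta^2$. Its trace is nonnegative for every $\eta$, so the sign of its determinant decides its definiteness.
\end{proof}

\subsection{Realization of the readings}
\label{sec:realization}

By \eqref{eq:gram}, a value $\gamma$ can belong to $\C$ only if $\G(t,\gamma)\succeq0$ on $\I$. The next lemma shows that strict positivity is sufficient, so that the kinematics impose no further constraint.

\begin{lemma}
\label{lem:real}
Let $\rr,\vr:\I\to\mathbb{R}^3$ be any smooth functions, and suppose that $\G(t,\gamma)\succ0$ for all $t\in\I$. Then $(\rr,\vr)$ are the readings of a motion with $\|\w\|^2=\gamma$.
\end{lemma}

\begin{proof}
Let $\mathbf{M}=[\,\rr\;\;\vr\,]$ and $\mathbf{a}=[\,a_1\;\;a_2-\gamma\,]^T$. Subtracting the third row of $\G$ from the second, and then the third column from the second, gives the congruent matrix
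\[
\begin{bmatrix}\mathbf{M}^T\mathbf{M}&\mathbf{a}\\ \mathbf{a}^T&\gamma\end{bmatrix}\succ0 .
\]
Hence $\rr\times\vr\ne\zero$ and $\det\G=\|\rr\times\vr\|^2\big(\gamma-\mathbf{a}^T(\mathbf{M}^T\mathbf{M})^{-1}\mathbf{a}\big)$. The smooth function
\begin{equation}
\vc:=\mathbf{M}(\mathbf{M}^T\mathbf{M})^{-1}\mathbf{a}+\sqrt{\det\G}\;\frac{\rr\times\vr}{\|\rr\times\vr\|^2}
\label{eq:vc}
\end{equation}
therefore satisfies
\begin{equation}
\rr^T\vc=a_1,\qquad \vr^T\vc=a_2-\gamma,\qquad \|\vc\|^2=\gamma,\qquad \mathbf{n}:=\rr\times\vc\neq\zero .
\label{eq:vcprop}
\end{equation}

To satisfy \eqref{eq:system}, an angular velocity is needed with $\om\times\rr=\mathbf{f}$ and $\om\times\vc=\mathbf{g}$, where $\mathbf{f}:=-\dot\rr-\vc-\vr$ and $\mathbf{g}:=-\dot{\vv}_c$. From \eqref{eq:signals} and \eqref{eq:vcprop},
\begin{equation}
\rr^T\mathbf{f}=-\dot y_1-a_1-y_2=0,\qquad \vc^T\mathbf{g}=0,\qquad
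\vc^T\mathbf{f}+\rr^T\mathbf{g}=-\dot a_1-a_2=0 .
\label{eq:compat}
\end{equation}
Set
\begin{equation}
\om:=\frac{(\mathbf{n}^T\mathbf{g})\,\rr-(\mathbf{n}^T\mathbf{f})\,\vc+(\vc^T\mathbf{f})\,\mathbf{n}}{\|\mathbf{n}\|^2}.
\label{eq:omega}
\end{equation}
The inner products of $\om\times\rr$ with the basis $(\rr,\vc,\mathbf{n})$ are $(0,\vc^T\mathbf{f},\mathbf{n}^T\mathbf{f})$, and those of $\om\times\vc$ are $(-\vc^T\mathbf{f},0,\mathbf{n}^T\mathbf{g})$. By \eqref{eq:compat} they agree with those of $\mathbf{f}$ and $\mathbf{g}$, as required.

Finally, solve $\dot\R=\R\mathcal{S}(\om)$ with $\R(t_0)=\mathbf{I}$, and let $\p=-\R\rr$ and $\w=\R\vc$. Then \eqref{eq:system} gives $\dot\w=\zero$ and $\dot\p=\R\vr+\w$, so $(\p,\R,\w)$ is the desired motion.
\end{proof}

\subsection{Observability analysis}
\label{sec:observability}

The roots of \eqref{eq:det} are the continuous functions
\begin{equation}
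\eta_\pm(t)=\frac{\sigma\pm\sqrt{\sigma^2+4\rho^2\Delta^2}}{2\rho^2},\qquad \eta_-\le0\le\eta_+ .
\label{eq:roots}
\end{equation}
Let $\underline c=c+\max_{\I}\eta_-$ and $\overline c=c+\min_{\I}\eta_+$. By Lemma \ref{lem:det},
\begin{equation}
[\,\underline c,\overline c\,]=\{\gamma:\ \G(t,\gamma)\succeq0\ \text{for all }t\in\I\},
\label{eq:interval}
\end{equation}
so both numbers can be computed from the readings. The main result follows.

\begin{thm}
\label{thm:main}
For every motion, $(\underline c,\overline c)\subseteq\C\subseteq[\,\underline c,\overline c\,]$. Moreover, $c=\underline c$ if and only if there is a fast coplanar instant, and $c=\overline c$ if and only if there is a slow one. Consequently, the current speed is observable if and only if the motion has a fast coplanar instant and a slow coplanar instant, which may coincide. If this fails, a continuum of motions with pairwise non-congruent paths share the given readings.
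\end{thm}

\begin{proof}
Applying \eqref{eq:gram} to any indistinguishable motion and using \eqref{eq:interval} gives $\C\subseteq[\,\underline c,\overline c\,]$. If $\underline c<\gamma<\overline c$, then $\eta_-(t)<\gamma-c<\eta_+(t)$ for all $t$. Hence $\G(t,\gamma)\succ0$ on $\I$ by Lemma \ref{lem:det}, and $\gamma\in\C$ by Lemma \ref{lem:real}. It follows that $\C=\{c\}$ if and only if $\underline c=c=\overline c$.

Since $\I$ is compact, $c=\underline c$ if and only if $\eta_-$ vanishes somewhere. By \eqref{eq:roots}, $\eta_-(t)=0$ is equivalent to $\Delta(t)=0$ and $\sigma(t)\ge0$. In the same way, $\eta_+(t)=0$ is equivalent to $\Delta(t)=0$ and $\sigma(t)\le0$.

For the last claim, the middle entry of \eqref{eq:G} shows that an indistinguishable motion with squared current speed $\gamma$ has squared ground speed $\|\dot\p(t)\|^2+c-\gamma$. Different values of $\gamma$ thus give paths of different lengths.
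\end{proof}

Even when $c$ is known, the angular velocity remains an unknown function of time. The next theorem shows that only two such functions are possible. Its hypothesis holds, for instance, for every real-analytic path along which $\Delta$ is not identically zero.

\begin{thm}
\label{thm:twin}
Suppose that every zero of $\Delta$ has finite order. Then the reflection
\[
\mathbf{H}(t)=\mathbf{I}-2\,\frac{(\rr\times\vr)(\rr\times\vr)^T}{\|\rr\times\vr\|^2}
\]
extends smoothly to $\I$. Up to rotated copies, exactly two motions have the given readings and the given current speed, namely $(\p,\R,\w)$ and its \emph{mirror twin} $(-\p,-\R\mathbf{H},-\w)$. In particular, if there are a fast and a slow coplanar instant, these are the only motions with the given readings, and the path is determined up to an isometry that fixes the transponder.
\end{thm}

\begin{proof}
The zeros of $\Delta$ are isolated, hence finitely many. By \eqref{eq:Dsigma}, any zero $t^*$ of $\rr\times\vr$ also has finite order. Thus $\rr\times\vr=(t-t^*)^j\mathbf{h}(t)$ with $\mathbf{h}$ smooth and $\mathbf{h}(t^*)\ne\zero$, and $\mathbf{H}=\mathbf{I}-2\mathbf{h}\mathbf{h}^T/\|\mathbf{h}\|^2$ is smooth near $t^*$.

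Since $\det(-\mathbf{H})=1$, the twin is a motion. By \eqref{eq:body}, its four body-frame vectors are the images under $\mathbf{H}$ of the original ones. As $\mathbf{H}$ fixes $\rr$ and $\vr$, the readings are unchanged, whereas $\Delta$ changes sign. Rotated copies preserve $\Delta$, so the twin is not one of them.

Now let $(\p',\R',\w')$ have the same readings and the same $c$. By \eqref{eq:gram}, $(\Delta')^2=\Delta^2$, so $\Delta'=\pm\Delta$ with a fixed sign on each interval free of zeros. At an interior zero of order $j$, continuity of the $j$th derivative of $\Delta'$ forces the same sign on both sides. The matrix $\mathbf{H}$ depends only on the readings, so the primed motion may be replaced by its twin, and it can be assumed that $\Delta'=\Delta$.

The vectors $\vc'$ and $\vc$ then have the same inner products $a_1$, $a_2-c$, and $\Delta$ with $\rr$, $\vr$, and $\rr\times\vr$. They coincide where $\Delta\ne0$, and by continuity everywhere. From \eqref{eq:system}, $(\om'-\om)\times\rr=(\om'-\om)\times\vc=\zero$. This gives $\om'=\om$ where $\Delta\ne0$, and again everywhere. Hence $\R'=\Q\R$ for a constant $\Q\in SO(3)$, and \eqref{eq:body} yields $\p'=\Q\p$ and $\w'=\Q\w$.
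\end{proof}

For an observable motion of this kind, the gyros therefore add a single bit to the noise-free readings, namely the sign of $\Delta$ at one non-coplanar instant.

The noise analysis uses the following class. A motion is \emph{regular} if every coplanar instant is interior to $\I$ and satisfies $\dot\Delta\ne0$ and $\sigma\ne0$. For a regular motion,
\begin{equation}
\rr\times\vc\ne\zero\quad\text{and}\quad\rr\times\vr\ne\zero\quad\text{on }\I .
\label{eq:nondeg}
\end{equation}
Indeed, if either product vanishes then $\Delta=0$. In the first case also $\dot\Delta=\det[\,-\p\;\;\ddot\p\;\;\w\,]=0$, and in the second case also $\sigma=0$.

Regularity, and the type of each coplanar instant, persist under small changes of $\w$ and $C^2$-small changes of $\p$. Regular motions are also dense. To see this, take $\w\ne\zero$ and regard $\Delta$ and $\sigma$ as polynomials in $(\p,\dot\p)\in\mathbb{R}^6$. The quadric $\Delta=0$ is irreducible and is smooth where $\sigma\neq0$. Since $\sigma$ does not vanish identically on it, the set $\Delta=\sigma=0$ has dimension at most four. By parametric transversality, the path $\p(t)+\mathbf{d}_0+t\,\mathbf{d}_1$ is regular for almost all small $\mathbf{d}_0,\mathbf{d}_1\in\mathbb{R}^3$.

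\subsection{Interval filter}
\label{sec:filter}

Fix the physical units, so that all quantities are pure numbers. Suppose that only continuous signals $\tilde y_i$ are available, with
\begin{equation}
|\tilde y_i(t)-y_i(t)|\le\eps,\qquad i=1,2,3,\quad t\in\I,
\label{eq:noise}
\end{equation}
for a known $\eps\in(0,1)$. The $y_i$ are polynomials in the ranges and in $\vr$, so on a bounded operating region sensor errors of order $\eps$ lead to errors of the same order in \eqref{eq:noise}. The constants implied by $O(\cdot)$ below may depend on the motion, but not on the noise.

The noisy signals need not be differentiable, so \eqref{eq:G} is averaged over a short window. Averaging preserves positive semidefiniteness. Let $\delta=\eps^{1/4}$, assume that $2\delta<t_f-t_0$, and put $\I_\delta=[t_0+\delta,t_f-\delta]$. For $t\in\I_\delta$, define
\begin{align*}
\F_0y(t)&=\frac1{\delta^2}\int_{-\delta}^{\delta}(\delta-|\tau|)\,y(t+\tau)\,d\tau,\\
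\F_1y(t)&=\frac1{\delta^2}\int_0^{\delta}\big(y(t+\tau)-y(t-\tau)\big)\,d\tau,\\
\F_2y(t)&=\frac1{\delta^2}\big(y(t+\delta)-2y(t)+y(t-\delta)\big).
\end{align*}
The kernel of $\F_0$ is a probability density with mean zero and variance $\delta^2/6$. For smooth $y$, integration by parts gives $\F_1y=\F_0\dot y$ and $\F_2y=\F_0\ddot y$.

Let $\tilde\G(t,\gamma)$ be obtained from \eqref{eq:signals} and \eqref{eq:G} by replacing the $k$th derivative of each $y_i$ with $\F_k\tilde y_i$, for $k=0,1,2$. The output of the filter is
\begin{equation}
\hat\C:=\big\{\gamma\in\mathbb{R}:\ \tilde\G(t,\gamma)+21\sqrt\eps\,\mathbf{I}\succeq0\ \text{for all }t\in\I_\delta\big\}.
\label{eq:filter}
\end{equation}
Each time contributes one interval, so \eqref{eq:filter} is a running intersection that can be updated with delay $\delta$. It requires no initial estimate and no bound on the angular velocity.

\begin{thm}
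\label{thm:filter}
For every motion and all signals that satisfy \eqref{eq:noise}, the following hold.
\begin{enumerate}
\item The set $\hat\C$ is an interval that contains $[\,\underline c,\overline c\,]$, and its endpoints tend to $\underline c$ and $\overline c$ as $\eps\to0$.
\item If $t^*\in\I_\delta$ is a coplanar instant, then every $c+\eta\in\hat\C$ satisfies
\begin{equation}
\eta^2-\frac{2\sigma}{\rho^2}\,\eta\le\vartheta\,(2\Lambda+\vartheta),\qquad
\vartheta:=\Big(1+\frac{\Lambda}{\rho^2}\Big)\Big(\frac L3+42\Big)\sqrt\eps ,
\label{eq:bound}
\end{equation}
where $\sigma$, $\rho$, and $\Lambda:=\|\vv\|^2+c$ are evaluated at $t^*$, and $L:=\max_\I(\|\dot\p\|^2+\|\ddot\p\|^2)$.
\item If there are a fast and a slow coplanar instant in the interior of $\I$, the width of $\hat\C$ is $O(\eps^{1/4})$. If also $\sigma\ne0$ at both, as is the case for a regular motion with observable current speed, the width is $O(\sqrt\eps)$.
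\end{enumerate}
\end{thm}

\begin{proof}
The noise changes the outputs of $\F_0$, $\F_1$, and $\F_2$ by at most $\eps$, $2\eps/\delta$, and $4\eps/\delta^2$. Since $\delta<1$ and $\eps/\delta^2=\sqrt\eps$, the entries of $\tilde\G-\F_0\G$ are bounded in absolute value by those of
\[
\sqrt\eps\begin{bmatrix}2&2&3\\2&13&6\\3&6&0\end{bmatrix}.
\]
The spectral norm of a symmetric matrix is at most its largest absolute row sum, so
\begin{equation}
\|\tilde\G(t,\gamma)-\F_0\G(t,\gamma)\|\le21\sqrt\eps .
\label{eq:21}
\end{equation}

The set $\hat\C$ is convex because $\tilde\G$ is affine in $\gamma$. If $\gamma\in[\,\underline c,\overline c\,]$, then $\F_0\G(t,\gamma)\succeq0$, and \eqref{eq:21} gives $\gamma\in\hat\C$. For any other $\gamma$, the matrix $\G(t,\gamma)$ has a negative eigenvalue at some $t$, which by continuity can be taken in the interior of $\I$. As $\eps\to0$, the matrix in \eqref{eq:filter} tends to $\G(t,\gamma)$, so $\gamma$ is eventually excluded. Together with convexity, this proves the first claim.

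For the second, let $c+\eta\in\hat\C$ and $\ze\in\mathbb{R}^3$. By \eqref{eq:gram} and \eqref{eq:21},
\[
\big(\F_0\|\J\ze\|^2\big)(t^*)+\eta\,(\zeta_3^2-\zeta_2^2)+42\sqrt\eps\,\|\ze\|^2\ge0 .
\]
Since $\|\dot\J\|^2\le L$, it holds that $\|\J(t^*+\tau)\ze\|^2\le2\|\J(t^*)\ze\|^2+2L\tau^2\|\ze\|^2$. Averaging over $\tau$ gives
\begin{equation}
2\|\J(t^*)\ze\|^2+\eta\,(\zeta_3^2-\zeta_2^2)+\Big(\frac L3+42\Big)\sqrt\eps\,\|\ze\|^2\ge0 .
\label{eq:quad}
\end{equation}
Coplanarity at $t^*$ means that $\Pi\vv=\alpha\mathbf{d}$ and $\Pi\vc=\beta\mathbf{d}$ for some unit vector $\mathbf{d}$, where $\alpha^2-\beta^2=\sigma/\rho^2$ and $\alpha^2+\beta^2\le\Lambda$. Given $\zeta_2$ and $\zeta_3$, choose $\zeta_1=-\rr^T(\zeta_2\vv+\zeta_3\vc)/\rho^2$. Then
\[
\|\J(t^*)\ze\|^2=(\alpha\zeta_2+\beta\zeta_3)^2,\qquad \|\ze\|^2\le\Big(1+\frac\Lambda{\rho^2}\Big)(\zeta_2^2+\zeta_3^2),
\]
and \eqref{eq:quad} implies
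\[
\begin{bmatrix}2\alpha^2+\vartheta-\eta&2\alpha\beta\\2\alpha\beta&2\beta^2+\vartheta+\eta\end{bmatrix}\succeq0 .
\]
The determinant of this matrix is $2\vartheta(\alpha^2+\beta^2)+2\eta(\alpha^2-\beta^2)+\vartheta^2-\eta^2$. It is nonnegative, which yields \eqref{eq:bound}.

For the third claim, apply \eqref{eq:bound} at the slow instant if $\eta>0$ and at the fast instant if $\eta<0$. Both lie in $\I_\delta$ for small $\eps$. In either case $\eta^2+2|\sigma||\eta|/\rho^2=O(\sqrt\eps)$.
\end{proof}

The same filter also yields the path. For $\w\neq\zero$, take the third inertial axis along $\w$ and write $\p=[\,\ell\cos\psi\;\;\ell\sin\psi\;\;z\,]^T$. With $G_{ij}$ the entries of $\G(t,c)$, equation \eqref{eq:gram} gives, where $\ell>0$,
\begin{equation}
z=-\frac{G_{13}}{\sqrt c},\qquad \ell=\sqrt{G_{11}-z^2},\qquad \dot\psi=-\frac{\Delta}{\sqrt c\,\ell^2}.
\label{eq:cyl}
\end{equation}
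Choose any $\hat c\in\hat\C$, and let
\[
\hat\G(t)=\tilde\G(t,\hat c),\qquad \hat D=\det\hat\G,\qquad \hat\Delta=\varsigma\sqrt{\max\{\hat D,0\}},\qquad \theta=\sqrt\eps\log(1/\eps).
\]
The sign $\varsigma(t)$ starts at $+1$ and is reversed when $\hat D$ falls to $\theta$. After a reversal, the next one is allowed only once $\hat D$ has risen to $2\theta$. Let $\hat\p$ be the path obtained from \eqref{eq:cyl} with $\hat c$, $\hat\G$, and $\hat\Delta$, starting from zero azimuth at $t_0+\delta$.

\begin{thm}
\label{thm:path}
Let the motion be regular, with observable current speed. For all small $\eps$, the estimate $\hat\p$ is well defined, and there is $\Q\in O(3)$ such that
\[
\max_{t\in\I_\delta}\|\hat\p(t)-\Q\p(t)\|=O\big(\sqrt\eps\log(1/\eps)\big).
\]
\end{thm}

\begin{proof}
The symmetry of the kernel gives $\F_0\G-\G=O(\delta^2)$. By \eqref{eq:21} and Theorem \ref{thm:filter}, it follows that $\hat\G(t)=\G(t,c)+O(\sqrt\eps)$ uniformly on $\I_\delta$. By \eqref{eq:nondeg}, $c>0$ and $\ell$ is bounded away from zero. Hence the estimates of $z$, $\ell$, and $1/(\sqrt c\,\ell^2)$ are well defined and have error $O(\sqrt\eps)$. Also $\hat D-\Delta^2=O(\sqrt\eps)$, so $|\hat D-\Delta^2|<\theta/4$ for small $\eps$.

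The zeros of $\Delta$ are simple and interior. For small $\eps$, the set $U=\{t:\Delta^2(t)\le3\theta/2\}$ therefore consists of one interval around each zero, extending a distance of order $\sqrt\theta$ to each side. Outside $U$ it holds that $\hat D>\theta$, and in $U$ that $\hat D<2\theta$. Moreover, $\hat D<\theta$ at each zero, and $\hat D$ exceeds $2\theta$ somewhere between consecutive zeros. Thus $\varsigma$ is reversed exactly once in each component of $U$ and nowhere else. Since $\Delta$ changes sign at each zero, there is a constant $\varsigma_0=\pm1$ such that $\varsigma=\varsigma_0\operatorname{sgn}\Delta$ outside $U$.

In $U$, both $\hat\Delta$ and $\Delta$ are $O(\sqrt\theta)$. Outside $U$, $|\hat\Delta-\varsigma_0\Delta|\le|\hat D-\Delta^2|/|\Delta|$. Consequently,
\[
\int_{\I_\delta}|\hat\Delta-\varsigma_0\Delta|\,dt\le O(\theta)+O(\sqrt\eps)\int_{\I\setminus U}\frac{dt}{|\Delta|}=O(\theta).
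\]
The estimated azimuth thus equals $\varsigma_0\psi$ plus a constant, up to $O(\theta)$. That constant and the sign $\varsigma_0$ define $\Q$.
\end{proof}

\subsection{Limits on accuracy}
\label{sec:limits}

The initial state of an observable LTV system can be recovered with an error proportional to the noise. The next theorem shows that, without gyros, the square root in Theorem \ref{thm:filter} cannot be removed.

\begin{thm}
\label{thm:lower}
Let the motion be regular. There is a constant $K$ such that, for every sufficiently small $\eta>0$, some motion with squared current speed $c+\eta$ has the same DVL readings and satisfies $\|\rr'-\rr\|\le K\eta^2$ on $\I$. The velocity, acceleration, and angular velocity of this motion are bounded by $K$.
\end{thm}

\begin{proof}
The signal $y_1$ is perturbed near the coplanar instants $t_1,\ldots,t_m$ so that Lemma \ref{lem:real} applies with $\gamma=c+\eta$.

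By \eqref{eq:nondeg}, at $t_j$ it is possible to write $\vv=\mu_j\rr+\lambda_j\vc$, and $N_j:=\|\rr\times\vc\|^2$ is positive. The matrix $\G(t_j,c)$ has rank two, its kernel is spanned by $\ze_j=[\,\mu_j\;\;{-1}\;\;\lambda_j\,]^T$, and its $(2,2)$ cofactor is $N_j$. Hence
\begin{equation}
\adj\G(t_j,c)=N_j\,\ze_j\ze_j^T,\qquad \sigma(t_j)=(\lambda_j^2-1)N_j .
\label{eq:adj}
\end{equation}
Since $\sigma(t_j)\ne0$, the number $\kappa_j:=2(1-\lambda_j)N_j$ is nonzero.

There is a smooth compactly supported function $\chi_j$ such that
\begin{equation}
f_j(s):=\dot\Delta(t_j)^2s^2+\sigma(t_j)+\kappa_j\chi_j''(s)\ge1\qquad\text{for all }s\in\mathbb{R}.
\label{eq:fj}
\end{equation}
To construct it, take a smooth compactly supported $\chi$ with $\sigma(t_j)+\kappa_j\chi''=1$ on $[-1,1]$, and let $\chi_j(s)=S^2\chi(s/S)$. Then \eqref{eq:fj} holds for $|s|\le S$. The bound on $|\chi_j''|$ does not depend on $S$, so \eqref{eq:fj} also holds for $|s|>S$ when $S$ is large.

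Define
\[
q(t)=\eta^2\sum_{j=1}^m\chi_j\Big(\frac{t-t_j}{\sqrt\eta}\Big),
\]
whose $k$th derivative is $O(\eta^{2-k/2})$. Let $\rr_\perp$ be the component of $\rr$ orthogonal to $\vr$, which is smooth and nonzero by \eqref{eq:nondeg}, and set
\[
\rr'=\rr+\Big(\sqrt{1+2q/\|\rr_\perp\|^2}-1\Big)\rr_\perp .
\]
Then $\rr'-\rr=O(\eta^2)$, and the pair $(\rr',\vr)$ has the signals $(y_1+q,\,y_2,\,y_3)$. Let $\G'(t)$ be its matrix \eqref{eq:G} at $\gamma=c+\eta$, and write $\G=\G(t,c)$. Then
\begin{equation}
\G'-\G=\eta\begin{bmatrix}0&0&0\\0&-1&0\\0&0&1\end{bmatrix}
+\ddot q\begin{bmatrix}0&0&0\\0&2&1\\0&1&0\end{bmatrix}+O(\eta^{3/2}),
\label{eq:dG}
\end{equation}
where the remainder is linear in $q$ and $\dot q$ with constant coefficients. This difference is $O(\eta)$ and its time derivative is $O(\sqrt\eta)$. Thus $D:=\det\G'$ satisfies, for a constant $K_1$,
\begin{equation}
|D-\Delta^2|\le K_1\eta,\qquad |\dot D-2\Delta\dot\Delta|\le K_1\sqrt\eta .
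\label{eq:Dbounds}
\end{equation}

Where $\Delta^2\ge(K_1+1)\eta$, this gives $D\ge\eta$. Because the zeros of $\Delta$ are simple, the remaining times have the form $t=t_j+s\sqrt\eta$ with $|s|$ bounded independently of $\eta$. At those times $\ddot q=\eta\chi_j''(s)$ for small $\eta$. Expanding the determinant and using \eqref{eq:adj} and \eqref{eq:dG} gives
\[
D=\Delta^2+\tr\big((\adj\G)(\G'-\G)\big)+O(\eta^2)=\eta f_j(s)+O(\eta^{3/2}).
\]
By \eqref{eq:fj}, $D\ge\eta/2$ on all of $\I$ for small $\eta$. The submatrix of $\G'$ in rows and columns $1$ and $3$ tends uniformly to the Gram matrix of $(\rr,\vc)$, which is positive definite by \eqref{eq:nondeg}. Sylvester's criterion gives $\G'\succ0$, and Lemma \ref{lem:real} provides the motion.

It remains to prove the bounds. From \eqref{eq:Dbounds} and $D\ge\eta/2$ it follows that $\Delta^2\le(1+2K_1)D$ and $\dot D=O(\sqrt D)$. Hence $\sqrt D$ is bounded in $C^1$ uniformly in $\eta$, as are $\rr'$ and the entries of $\G'$. Since $\|\rr'\times\vr\|$ is bounded away from zero, \eqref{eq:vc} shows that $\vc'$ is bounded in $C^1$. The quantity $\|\rr'\times\vc'\|^2$ is the determinant of the submatrix just considered, so it too is bounded away from zero. Thus $\om'$ is bounded by \eqref{eq:omega}. The velocity $\vv'=\vr+\vc'$ and the acceleration $\R'(\dot\vv'+\om'\times\vv')$ are then bounded as well.
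\end{proof}

The ranges and the signals $y_i$ of the two motions in Theorem \ref{thm:lower} differ by $O(\eta^2)$. If $\eta$ is a small constant multiple of $\sqrt\eps$, the exact readings of the given motion are admissible noisy readings of both. On these data, every guaranteed interval has width at least $\eta$, and every point estimate of $c$ errs by at least $\eta/2$ for one of the two motions. The order $\sqrt\eps$ is therefore optimal, even among motions whose velocity, acceleration, and angular velocity obey a sufficiently large known bound.

This also rules out a gyro-free counterpart of the construction in \cite{Morgado}.

\begin{cor}
\label{cor:ltv}
Consider a finite-dimensional system $\dot{\mathbf{x}}=\mathbf{A}\mathbf{x}+\mathbf{u}$, $\mathbf{z}=\mathbf{C}\mathbf{x}$, in which $\mathbf{A}$, $\mathbf{C}$, $\mathbf{u}$, and $\mathbf{z}$ are locally Lipschitz functions of $(t,\rr,\vr)$. Suppose that every motion gives rise to a solution with $c=h(\mathbf{x}(t_0))$, for a fixed locally Lipschitz function $h$. Then this LTV system is not observable on $\I$ along the readings of any regular motion.
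\end{cor}

\begin{proof}
Suppose that the observability Gramian $\mathcal{W}$ is invertible along such readings. With $\Phi$ the transition matrix,
\[
\mathbf{x}(t_0)=\mathcal{W}^{-1}\int_{\I}\Phi^T(t,t_0)\mathbf{C}^T(t)\Big(\mathbf{z}(t)-\mathbf{C}(t)\int_{t_0}^t\Phi(t,\tau)\mathbf{u}(\tau)\,d\tau\Big)dt .
\]
By Gronwall's inequality, $\Phi$ and $\mathcal{W}$ are Lipschitz functions of the readings in a uniform neighbourhood of the given ones. Hence $\mathcal{W}$ stays invertible nearby, and $\mathbf{x}(t_0)$ and $c$ are Lipschitz functions of the readings there. Theorem \ref{thm:lower} then gives $\eta=O(\eta^2)$ as $\eta\to0$, a contradiction.
\end{proof}

\section{Application to survey manoeuvres}
\label{sec:examples}

For common manoeuvres the criterion can be evaluated in closed form. At a slow coplanar instant, $\|\rr\times\vr\|\le\|\rr\times\vv\|+\|\rr\times\vc\|\le2\rho\|\w\|$. The current speed is therefore unobservable whenever the component of $\vr$ across the line of sight always exceeds twice that speed. The next theorem shows that the factor two is exact. Its hypotheses describe the true motion and are not known to the observer.

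\begin{thm}
\label{thm:survey}
Let the current be horizontal, with speed $W>0$. Suppose that the vehicle keeps a constant depth different from that of the transponder, and that its velocity through the water has constant norm $V>0$. Suppose also that this velocity points downstream at some instant and upstream at another, as it does in any full turn. Then $W$ is the smallest current speed compatible with the readings, and it is the only one if and only if
\[
V\le2W .
\]
If $V>2W$, all compatible speeds lie in $[W,\,V-W]$.
\end{thm}

\begin{proof}
Take the third axis vertical, let $p_3\ne0$ be the constant third coordinate of $\p$, and let $\mathbf{u}=\dot\p-\w$. Both $\mathbf{u}$ and $\w$ are horizontal, so $\Delta=-p_3\,(\mathbf{u}\times\w)_3$. The coplanar instants are thus exactly the downstream and upstream instants. At these, $\dot\p=\lambda\w$ with $\lambda=1+V/W$ and $\lambda=1-V/W$, respectively, and
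\[
\sigma=(\lambda^2-1)\|\p\times\w\|^2,\qquad \p\times\w\ne\zero .
\]
Downstream instants are fast and not slow. Upstream instants are slow if and only if $V\le2W$. The first two claims follow from Theorem \ref{thm:main}. If $V>2W$, then at an upstream instant $\eta_+=\sigma/\rho^2\le(\lambda^2-1)W^2$, whence $\overline c\le\lambda^2W^2=(V-W)^2$.
\end{proof}

As an example, take $\w=[\,W\;\;0\;\;0\,]^T$ and $\mathbf{u}=V[\,\cos\Omega t\;\;\sin\Omega t\;\;0\,]^T$, with $\Omega>0$ and $-\pi/2\le\Omega t\le3\pi/2$. Then $\Delta=p_3VW\sin\Omega t$, and the motion is regular unless $V=2W$. Observable and unobservable motions therefore both contain nonempty open sets. For $V<2W$, Theorems \ref{thm:twin}--\ref{thm:lower} all apply. Although the path is real-analytic, the current speed is then unobservable on every closed subinterval that misses $t=0$ or $t=\pi/\Omega$.

Station keeping shows what the ambiguity looks like. A vehicle at rest over the ground, in a current of speed $W$ orthogonal to the line of sight, has constant readings with $\vr$ orthogonal to $\rr$. Here $\Delta=0$ and $\sigma=-\rho^2W^2$, so $[\,\underline c,\overline c\,]=[0,W^2]$. Indeed, for any $W'\in[0,W]$ and a suitable attitude, the same readings are produced by a vehicle that circles the transponder at ground speed $\sqrt{W^2-W'^2}$ in the plane orthogonal to a current of speed $W'$.

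By contrast, suppose that the vehicle stops in the water for an instant, or that its velocity through the water points at the transponder. Then $\rr\times\vr=\zero$, so that instant is both fast and slow, and the current speed is observable.

\section{Conclusions}
\label{sec:conclusions}

Without rate gyros, USBL and DVL readings confine the speed of a constant current to an explicit interval. The interval is a single point exactly when the motion has a fast and a slow coplanar instant. If, in addition, all coplanar instants are zeros of finite order, the path and the attitude history are determined up to a constant rotation and a mirror twin. For the level turns of Section \ref{sec:examples}, the dividing line is a speed through the water of twice the current speed.

On regular observable motions, the loss of the gyros thus costs one bit of exact information and a change in sensitivity. The attainable error in the current speed is of the order of the square root of the noise bound, and the proposed filter reaches that order. The analysis is deterministic, and stochastic noise models and time-varying currents were not considered.

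\end{document}
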